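\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{dfn}{Definition}[section]
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\LL}{\mathbb{L}}

\begin{document}
\title{Multiple Phased-Burst Correction Within a Constant of the Sphere-Packing Bound for a Fixed Number of Exponentially Long Subblocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fong's sphere-packing bound for multiple phased-burst correction (MPBC) is shown to be tight up to an additive constant when the number of subblocks is fixed and the subblocks are exponentially longer than the bursts. For $1\le M\le t$ there are constants $c_1,c_2$, depending only on $M$ and $t$, such that whenever $v\ge2^{c_1u}$, a binary linear code with $t$ subblocks of length $v$ and at most $M(u+\log_2v)+c_2$ parity bits corrects cyclic bursts of length up to $u$ in any $M$ subblocks. The known generalized concatenated construction exceeds the bound by at least $\min(M,t-M)u-O(1)$ bits. An exponential condition on $v$ is necessary. The codes also determine, up to an additive constant, the redundancy needed for $M$ bursts that are not confined to subblocks, provided that they are separated by gaps of a fixed fraction $\epsilon<1/M$ of an exponentially large codelength.
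\end{abstract}
\begin{IEEEkeywords}
Multiple phased-burst correction, sphere-packing bound, cyclic burst error, error free gap, linear codes.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{E}rrors in storage and transmission often arrive in a few short clusters with long clean stretches between them. When every cluster stays inside one subblock of the codeword, the task is known as multiple phased-burst correction (MPBC). Codes that correct whole subblocks were given in \cite{goodman} and \cite{blaum}. Codes that exploit the structure of the errors inside a subblock come from tensor products \cite{wolf} and generalized concatenation \cite{zinoviev}, \cite{bitzer}. Fong \cite{fong} counted the patterns formed by cyclic bursts of length up to $u$ in at most $M$ of $t$ subblocks of length $v$. For $u\le v/2$ and fixed $M,t$, the count shows that $M(u+\log v)-O(1)$ parity bits are required.

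This paper asks how much that bound can be raised. For one burst of a fixed length it cannot be raised, since Abdel-Ghaffar, McEliece, Odlyzko and van Tilborg \cite{amot} found infinitely many cyclic codes meeting the Abramson bound. Products of their codes deal with $M=t$. For $2\le M<t$ the decoder must also find out which subblocks were hit. The best construction known to the writer is the three-level code of Bitzer, Di Giusto, Ravagnani and Yaakobi \cite{bitzer}. It does this with an outer code of distance $2M+1$, which costs $\min(M,t-M)u$ extra bits even if the inner codes are optimal and $v$ is arbitrarily large. The Gilbert--Varshamov argument gives about twice the sphere-packing redundancy, both for phased bursts \cite{bitzer} and for unphased ones \cite{yu}.

It is proved here that the extra bits can be avoided. If $M$ and $t$ are fixed and $v\ge2^{c_1u}$, linear codes come within a constant number of bits of Fong's bound. The packing density is thus raised from $O(2^{-\min(M,t-M)u})$ to a constant independent of $u$. The checks that distinguish two sets of subblocks are not stored. They are added, through a feedback map, to checks that already carry the burst positions. Three known tools are used: the folding of a burst modulo its length, as in Fire codes \cite{fire}; the duality of generalized Reed--Solomon codes \cite[Ch.~10]{ms}; and the multiplication friendly embeddings of \cite{ccxy} and \cite{bmn}.

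\section{Preliminaries}

The error model is recalled first, followed by the known bounds with which the new codes are compared. Logarithms without a subscript have base 2, and all fields have characteristic 2.

A binary $(n,k)$ linear code with $n=tv$ is divided into $t$ subblocks of length $v$. A \emph{cyclic phased-burst} of length up to $u$ is a non-zero pattern whose ones lie in an end-around interval of $u$ positions of one subblock. Only $u\le v/2$ is considered, and then this agrees with the definition in \cite{fong}. An \emph{$(M,u)$ MPBC code} gives distinct syndromes to all patterns made of at most $M$ such bursts in different subblocks.

A subblock holds $v2^{u-1}$ bursts, so every such code satisfies
\begin{equation}\label{eq:sphere}
2^{n-k}\ge\sum_{j=0}^{M}\binom tj\left(v2^{u-1}\right)^j .
\end{equation}
This is the bound of \cite[Thm.~III.3]{fong}, except that the latter omits patterns in which a single bit error accompanies other bursts. For $u\ge2$ the two differ by at most $M$ bits.

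Reiger's argument \cite{reiger} gives a second bound. Fix $2u$ consecutive positions in each of $M$ subblocks. A non-zero pattern on these positions is a sum of two correctable patterns and cannot be a codeword. Hence
\begin{equation}\label{eq:reiger}
n-k\ge2Mu .
\end{equation}

The three-level code \cite[Constr.~26]{bitzer} uses $r_2\ge u-1+\log v$ inner checks to correct a burst, of which $r_1\ge u$ already detect it. The outer distance is $2M+1$ on those $r_1$ checks and $M+1$ on the others. By the Singleton bound its redundancy is at least $\min(2M,t)r_1+M(r_2-r_1)$, and therefore at least
\begin{equation}\label{eq:gcc}
M(u-1+\log v)+\min(M,t-M)\,u .
\end{equation}

\section{Multiple phased-burst error correction codes}

In this section a class of error patterns is defined, three lemmas are stated, and a code correcting the class is built from them.

Fix $1\le M\le t$. Call $(U,V)$ a \emph{test pair} if $U$ and $V$ are subsets of $\{1,\dots,t\}$ of size at most $M$ and $U\not\subseteq V$. The number $J$ of test pairs satisfies $t\le J\le(t+1)^{2M}$. Put $R=4+(2M+1)J$, let $q$ be the least power of 4 with $q\ge4R+8$, and set
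\begin{equation}\label{eq:const}
c_1=q^4,\qquad c_2=(10M+R)\log q .
\end{equation}
Fix distinct non-zero $\alpha_1,\dots,\alpha_t\in\F_q$. From now on $u\ge1$ and $v\ge2^{c_1u}$.

For later use, each subblock is allowed to have length $v$ or $v+1$. Its first $u$ positions form the left \emph{margin}. They are followed by the \emph{interior}, which consists of $N=\lfloor v/u\rfloor-2$ \emph{segments} of length $u$, numbered $1,\dots,N$. The remaining positions, between $u$ and $2u$ in number, form the right margin.

\begin{dfn}\label{dfn:adm}
For an error pattern, let $S$ be the set of subblocks with an error in the interior. The pattern is \emph{admissible} if:
\begin{enumerate}
\item $|S|\le M$, and the errors in each interior lie within $u$ consecutive positions;
\item when a subblock in $S$ has a margin error, its interior errors all lie in segment 1 or all lie in segment $N$;
\item when $|S|=M$, the subblocks outside $S$ are error free.
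\end{enumerate}
\end{dfn}

The first lemma concerns a linear equation with feedback. Put $s=qu$. By \cite{ccxy} and \cite{bmn} there are a field $\K=\F_{q^m}$ with $m\le2q^2u$ and $\F_q$-linear maps $\phi:\F_q^s\to\K$ and $\psi:\K\to\F_q^s$ such that
\begin{equation}\label{eq:rmfe}
\psi\big(\phi(\mathbf x)\phi(\mathbf x')\big)=(x_1x_1',\dots,x_sx_s')
\end{equation}
for all $\mathbf x,\mathbf x'$. The argument, with this bound on $m$, is recalled in Appendix~\ref{app1}. Put $\kappa=\phi(1,\dots,1)$. Then $\psi(\kappa\phi(\mathbf x))=\mathbf x$, so $\phi$ is injective. For $P\in\K$ define the $\F_q$-linear maps
\[
\sigma_j(P)=\sum_{l=j}^{s}\psi(P)_l\quad(1\le j\le s+1),
\]
\[
\Gamma(P)=\phi\big(\sigma_2(P),\dots,\sigma_{s+1}(P)\big).
\]

\begin{lem}\label{lem:loop}
Let $\mathbf x,\boldsymbol\tau\in\F_q^s$ and $P\in\K$ satisfy
\begin{equation}\label{eq:loop}
P=\phi(\mathbf x)\Gamma(P)+\kappa\phi(\boldsymbol\tau).
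\end{equation}
\begin{itemize}
\item[(a)] If $\boldsymbol\tau=\mathbf0$, then $P=0$.
\item[(b)] If $\boldsymbol\tau=\mathbf x$ and some $x_j=1$, then $\sigma_1(P)=1$.
\item[(c)] If $\mathbf x$ is binary and $\boldsymbol\tau$ vanishes wherever $\mathbf x$ does, then $\sigma_j(P)=\tau_l$ for the least $l\ge j$ with $x_l=1$, whenever there is such an $l$.
\end{itemize}
\end{lem}

Part (a) will show that the feedback loses no information. Part (b) will let one symbol certify that a whole burst is non-zero.

The second lemma is a form of Reed--Solomon duality. It says that two explanations of the same $M$ checks, once weighted, interpolate the same polynomial. For each test pair fix an index $i^*\in U\setminus V$.

\begin{lem}\label{lem:weights}
For each test pair there are $w_1,\dots,w_t\in\F_q$ with $w_{i^*}=1$ and the following property. If $y_i,y_i'\in\K$ satisfy
\begin{equation}\label{eq:same}
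\sum_{i\in U}\alpha_i^jy_i=\sum_{i\in V}\alpha_i^jy_i'\qquad(0\le j<M),
\end{equation}
then some $G\in\K[X]$ of degree less than $M$ has $G(\alpha_i)=w_iy_i$ for all $i\in U$ and $G(\alpha_i)=w_iy_i'$ for all $i\in V$.
\end{lem}

The third lemma labels the segments in the manner of a Gray code. Let $\ell$ be the least integer with $q^{2\ell+Rm}\ge v/u$. Since $\log_q(v/u)\ge q^3u\ge2(R+2)q^2u$, it follows that
\begin{equation}\label{eq:ell}
\ell\ge2q^2u\ge\max(m,3tu).
\end{equation}
Let $\omega$ be a primitive element of $\LL=\F_{q^\ell}$, and let $\pi:\LL\to\K$ be a surjection. A \emph{label} is a tuple $(a,b,z_1,\dots,z_R)\in\LL^2\times\K^R$. Its coordinate $z_\rho$ is called \emph{register} $\rho$. The three \emph{fast moves} are
\[
a\leftarrow a+1,\qquad a\leftarrow a+\omega b,\qquad b\leftarrow b+a .
\]
For each $\rho$ there is a \emph{slow move}, permitted only when $a\in\{0,1\}$:
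\[
(a,z_\rho)\leftarrow(a+1,\;z_\rho+\pi(b)).
\]
Each fast move is its own \emph{type}. The type of a slow move consists of $\rho$ and the new value of $a$. There are $2R+3$ types, and no move changes more than one register.

\begin{lem}\label{lem:walk}
There are labels $\lambda(1),\dots,\lambda(N)$, each obtained from its predecessor by a move, such that the ordered pairs $(\lambda(p-1),\lambda(p))$, $2\le p\le N$, are distinct.
\end{lem}

\begin{IEEEproof}[Proof of the three lemmas]
See Appendix~\ref{app1}.
\end{IEEEproof}

In every subblock, segment $p$ receives the label $\lambda(p)$ and a \emph{tag} $\theta(p)\in\F_q$. Segments 1 and $N$ have tags of their own. The tag of any other segment encodes the parity of $p$ and the type of the move from $\lambda(p-1)$ to $\lambda(p)$. This needs $4R+8\le q$ values. Put $\theta_\rho(p)=\theta(p)$ for $\rho=1,2,3$, and $\theta_4(p)=p\bmod2$.

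The content $f\in\F_2^u$ of a segment is represented in four ways, each additive and injective:
\begin{itemize}
\item $\iota(f)\in\LL$, where $\iota$ is any additive injection;
\item $\hat f=(f_1,\dots,f_u,f_u,\dots,f_1,0,\dots,0)\in\F_q^s$;
\item $\bar f\in\F_q^{u'}$, with $u'=\lceil u/\log q\rceil$, obtained by packing the bits into symbols;
\item $\tilde f\in\F_q^s$, the list of all products $c\bar f_j$ with $c\in\F_q\setminus\{0\}$ and $j\le u'$, padded with zeros.
\end{itemize}
The vector $\tilde f$ is an $\F_q$-linear function of $\bar f$, and it has an entry equal to 1 if $f\ne0$. Also fix distinct non-zero vectors $\eta_1,\dots,\eta_u\in\F_q^d$, where $d=\lfloor\log_qu\rfloor+1$.

The syndrome has two parts. Every quantity below is a sum over segments. The formulas give the term due to segment $p$ of subblock $i$, with content $f$ and label $(a,b,z_1,\dots,z_R)$.

\emph{Local checks.} With $y=\phi(\hat f)$ and $1\le\rho\le4$, let
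\begin{equation}\label{eq:local}
\begin{aligned}
A&=\iota(f)a, & P_\rho&=y^2z_\rho+\kappa\theta_\rho(p)y,\\
B&=\iota(f)b, & Y_\rho&=yz_\rho+\Gamma(P_\rho).
\end{aligned}
\end{equation}
The vector $\mathbf h_i$ over $\F_q$ lists the following, summed over the segments of subblock $i$:
\begin{equation}\label{eq:h}
\begin{gathered}
\bar f,\quad A,\quad B,\quad Y_1,\dots,Y_4,\quad\sum_{j=1}^u\psi(P_4)_j\eta_j,\\
\sigma_1(P_\rho),\ \sigma_{u+1}(P_\rho)\quad(\rho=1,2,3).
\end{gathered}
\end{equation}
In addition, each margin bit of subblock $i$ is added to one coordinate of $B$ in a fixed $\F_q$-basis of $\LL$. By (\ref{eq:ell}), all margin positions of the codeword can be given different coordinates, and this is done. The margins enter no other check. The first part of the syndrome is
\begin{equation}\label{eq:first}
\sum_{i=1}^t\alpha_i^j\mathbf h_i\qquad(0\le j<M).
\end{equation}

\emph{Joint checks.} The registers $5,\dots,R$ are shared out among the test pairs, $2M+1$ to each. For such a register $\rho$, take $i^*$ and $w_i$ from its pair. With $y=\phi(\tilde f)$, let
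\begin{equation}\label{eq:joint}
\begin{aligned}
P_\rho&=w_iy^2z_\rho+[i=i^*]\,\kappa y,\\
Z_{\rho,j}&=\alpha_i^jyz_\rho+\alpha_{i^*}^j\Gamma(P_\rho)\qquad(0\le j<M),
\end{aligned}
\end{equation}
where $[i=i^*]$ is 1 if $i=i^*$ and 0 otherwise. The second part of the syndrome lists all $Z_{\rho,j}$ and $\sigma_1(P_\rho)$, summed over all segments of all subblocks.

Squaring is additive in characteristic 2. The syndrome is therefore an $\F_2$-linear function of the word, and its kernel is a binary linear code $\mathcal C$. The elements $P_\rho$ themselves are not part of the syndrome, which is the source of the saving.

\begin{thm}\label{thm:adm}
For $1\le M\le t$, $u\ge1$ and $v\ge2^{c_1u}$, the code $\mathcal C$ gives distinct syndromes to distinct admissible patterns, and
\begin{equation}\label{eq:red}
n-k\le M(u+\log v)+c_2 .
\end{equation}
\end{thm}

\begin{IEEEproof}
See Appendix~\ref{app2}.
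\end{IEEEproof}

\begin{thm}\label{thm:main}
Let $1\le M\le t$, $u\ge1$ and $v\ge2^{c_1u}$, with $c_1,c_2$ as in (\ref{eq:const}). The least redundancy $r$ of a binary linear $(M,u)$ MPBC code with $t$ subblocks of length $v$ satisfies
\begin{equation}\label{eq:main}
M(u+\log v)-M\le r\le M(u+\log v)+c_2 .
\end{equation}
\end{thm}

\begin{IEEEproof}
The lower bound follows from (\ref{eq:sphere}). An end-around interval of length $u$ that contains a margin position meets the interior only in segment 1, only in segment $N$, or not at all. Any pattern of at most $M$ cyclic phased-bursts in different subblocks is therefore admissible, and Theorem~\ref{thm:adm} applies.
\end{IEEEproof}

For the best code rate $r_c=k/n$ in this range, (\ref{eq:main}) reads
\[
r_c=1-\frac{M(u+\log v)+O_{M,t}(1)}{tv}.
\]
When $M<t$, the saving over (\ref{eq:gcc}) grows linearly with $u$. At $v=2^{c_1u}$ and for large $u$ it is a fixed, though small, fraction of the entire redundancy.

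The condition on $v$ has the right form. By (\ref{eq:reiger}), an $(M,u)$ MPBC code can satisfy (\ref{eq:red}) only if $v\ge2^{u-c_2/M}$.

\section{Bursts separated by an error free gap}

Fong \cite{fong} also views the gap as the spacing between bursts that may cross subblock boundaries. Because of its margins, the code $\mathcal C$ covers this case too. Call a pattern of length $n$ \emph{$(M,u,\epsilon)$-separated} if it consists of at most $M$ cyclic bursts of length up to $u$, placed anywhere in the word, with at least $\epsilon n$ positions between any two of them in both cyclic directions.

\begin{corollary}\label{cor:gap}
For $M\ge1$ and $0<\epsilon<1/M$ there is a constant $c=c(M,\epsilon)$ with the following property. For all $u\ge1$ and $n\ge2^{cu}$, the least redundancy $r$ of a binary linear code of length $n$ that corrects all $(M,u,\epsilon)$-separated patterns satisfies
\[
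|r-M(u+\log n)|\le c .
\]
\end{corollary}

\begin{IEEEproof}
Put $t=\lceil1/\epsilon\rceil$ and $v=\lfloor n/t\rfloor$, and cut the word into $t$ subblocks of length $v$ or $v+1$. If $c$ is large, then $v\ge2^{c_1u}$. Two positions of one subblock have fewer than $\epsilon n$ positions between them, so no subblock is met by two bursts. A burst that meets an interior stays in that subblock, since each margin has length at least $u$. The pattern is thus admissible, and Theorem~\ref{thm:adm} gives the upper bound.

For the lower bound put $\beta=(1/M-\epsilon)/2$. If $c$ is large, then $u\le\beta n$. Number the positions from 0, and for $0\le j<M$ start one burst in $[jn/M,\,jn/M+\beta n)$. This produces at least $(\lfloor\beta n\rfloor2^{u-1})^M$ distinct separated patterns, and each needs its own syndrome.
\end{IEEEproof}

\section{Conclusion}

For a fixed number of subblocks and $v\ge2^{c_1u}$, the gap constrained bound of \cite{fong} can be raised by at most a constant number of bits when $u\ge2$. In particular, not knowing which subblocks were hit costs a number of parity bits that does not grow with the burst length. Below $v=2^u$ the situation changes, as (\ref{eq:reiger}) shows.

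The constants $c_1$ and $c_2$ are bounded by $(t+1)^{O(M)}$ and have not been optimized. They are far too large for short subblocks such as those in the numerical example of \cite{fong}. The least possible $c_1$, the true dependence on $t$, and the tightness of the bound without a gap constraint are not determined here.

\appendices
\section{Proofs of Lemmas \ref{lem:loop}--\ref{lem:walk}}\label{app1}

\emph{The embedding (\ref{eq:rmfe}).} The construction is that of \cite{ccxy}. Two published facts are used. First, for $q=q_0^2$ and each $j\ge1$ there is a function field over $\F_q$ of genus $\gamma<q_0^j$ with at least $q_0^j$ rational places \cite{gs}. Second, a function field of genus $\gamma$ over $\F_q$ has a place of each degree at least $4\gamma+3$ \cite[Cor.~5.2.10]{sti}.

Take the least $j$ with $q_0^j\ge s$, so that $\gamma<q_0s$. Choose rational places $Q_1,\dots,Q_s$, a place $Q$ of degree $m=2s+4\gamma+3\le2qs$, and a divisor $D$ of degree $s+2\gamma-1$ whose support avoids these places. By the Riemann--Roch theorem, evaluation at $Q_1,\dots,Q_s$ maps $\mathcal L(D)$ onto $\F_q^s$. Let $\mathbf x\mapsto h_{\mathbf x}$ be a linear right inverse, and put $\phi(\mathbf x)=h_{\mathbf x}(Q)$. As $m>\deg2D$, evaluation at $Q$ is injective on $\mathcal L(2D)$. So $\psi(h(Q))=(h(Q_1),\dots,h(Q_s))$ is well defined for $h\in\mathcal L(2D)$, and it extends linearly to $\K$. Taking $h=h_{\mathbf x}h_{\mathbf x'}$ gives (\ref{eq:rmfe}).

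\emph{Lemma \ref{lem:loop}.} Write $\sigma_j$ for $\sigma_j(P)$. Applying $\psi$ to (\ref{eq:loop}) gives $\sigma_j+\sigma_{j+1}=x_j\sigma_{j+1}+\tau_j$, that is,
\[
\sigma_j=\tau_j+(1+x_j)\sigma_{j+1},\qquad\sigma_{s+1}=0 .
\]
In case (a) all $\sigma_j$ vanish, so $\Gamma(P)=0$ and then $P=0$ by (\ref{eq:loop}). In case (b) the recursion becomes $1+\sigma_j=(1+x_j)(1+\sigma_{j+1})$, so $1+\sigma_1=\prod_j(1+x_j)=0$. In case (c) it gives $\sigma_j=\tau_j$ if $x_j=1$ and $\sigma_j=\sigma_{j+1}$ if $x_j=0$.

\emph{Lemma \ref{lem:weights}.} Let $T=U\cup V$. For $i\in T$ put $d_i=y_i+y_i'$, where a missing term is read as zero. Define
\[
\Lambda_i(X)=\prod_{l\in T\setminus\{i\}}(X+\alpha_l),\qquad H=\sum_{i\in T}d_i\Lambda_i .
\]
Expanding in powers of $1/X$ gives
\[
\frac{H(X)}{\prod_{l\in T}(X+\alpha_l)}=\sum_{j\ge0}X^{-j-1}\sum_{i\in T}d_i\alpha_i^j .
\]
The terms with $j<M$ vanish by (\ref{eq:same}), so $H=0$ or $\deg H<|T|-M$. Let $E(X)=c\prod_{l\in U\cap V}(X+\alpha_l)$. Put $w_i=E(\alpha_i)\Lambda_i(\alpha_i)$ for $i\in T$ and $w_i=0$ otherwise. Since $i^*\notin V$, the constant $c\in\F_q$ can be chosen so that $w_{i^*}=1$. These weights depend only on the test pair.

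Because $|T|+|U\cap V|\le2M$, the polynomial $G=EH$ has degree less than $M$. Also $G(\alpha_i)=w_id_i$ for $i\in T$. This is the required value if $i$ lies in just one of $U$ and $V$. If $i$ lies in both, then $w_i=0$, and both required values are zero.

\emph{Lemma \ref{lem:walk}.} Every move is an involution, so the moves define an undirected graph on the labels. The fast moves generate a group of permutations of the pairs $(a,b)$. The vectors whose translations lie in this group form an additive group. It contains $(1,0)$ and, by conjugation, is preserved by the two linear moves. If it contains $(c,0)$, then it contains $(c,c)$, $(0,c)$, $(\omega c,c)$ and $(\omega c,0)$ in turn. Hence it is all of $\LL^2$.

Fast moves can therefore reach any pair $(0,b)$ without changing a register, and a slow move can then add any element of $\K$ to any register. So the graph is connected, and it has at least $N$ vertices. A walk around a spanning tree uses each edge once in each direction. Its first $N$ vertices are the required labels. $\hfill\blacksquare$

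\section{Proof of Theorem \ref{thm:adm}}\label{app2}

The redundancy is counted first. The vector (\ref{eq:h}) has $u'+2\ell+4m+d+6$ symbols, and each of the $R-4$ joint registers adds $Mm+1$ symbols. The syndrome therefore has
\[
M(u'+2\ell+Rm+d+6)+R-4
\]
symbols of $\F_q$. Now $u'\le u/\log q+1$, $2\ell+Rm\le\log_q(v/u)+2$ and $d\le\log_qu+1$. Multiplying by $\log q$ gives (\ref{eq:red}).

Next consider the interior burst of a subblock in $S$. Let $p$ be the last segment that it meets, and let $f^+\ne0$ be the content of that segment. Let $f^-$ be the content of segment $p-1$, with $f^-=0$ if $p=1$. All other segments are zero. If $f^-_j=f^+_{j'}=1$, then $u-j+j'\le u-1$, so $j'<j$. Hence the \emph{fold} $f=f^++f^-$ is non-zero, and $f^-$ consists of some final ones of $f$, never including the first. The burst is determined by $p$, $f$ and $f^-$.

Call a register \emph{steady} for the burst if it has the same value in all segments that the burst meets. At most one register is not steady. In a steady register, the terms of (\ref{eq:local}) and (\ref{eq:joint}) that contain $z_\rho$ can be computed from the fold alone.

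Let two admissible patterns have the same syndrome. Primes refer to the second pattern, and $\Delta$ denotes the sum of the values of a quantity for the two patterns.

\emph{Step 1: $S=S'$.} If not, it may be assumed that $S\not\subseteq S'$, so $(S,S')$ is a test pair. The two patterns have at most $2M$ interior bursts in all. One of the $2M+1$ registers of this pair, say $\rho$, is steady for all of them. Denote its values at the bursts by $\zeta_i$ for $i\in S$ and $\zeta_i'$ for $i\in S'$.

Let $y_i$ and $y_i'$ be the images of the folds under $f\mapsto\phi(\tilde f)$. This is an $\F_q$-linear function of $\bar f$, so the $\bar f$ part of (\ref{eq:first}) implies (\ref{eq:same}). Let $G$ be the polynomial of Lemma~\ref{lem:weights}. Multiply the equation $\Delta Z_{\rho,j}=0$ by the coefficient of $X^j$ in $G$ and sum over $j$. Since $G(\alpha_{i^*})=y_{i^*}$, the result is
\[
\sum_{i\in S}w_iy_i^2\zeta_i+\sum_{i\in S'}w_i(y_i')^2\zeta_i'=y_{i^*}\Gamma(\Delta P_\rho).
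\]
As $i^*\in S\setminus S'$, the left side equals $\Delta P_\rho+\kappa y_{i^*}$. This is (\ref{eq:loop}) with $\mathbf x=\boldsymbol\tau=\tilde f$, where $f\ne0$ is the fold in subblock $i^*$. Lemma~\ref{lem:loop}(b) gives $\sigma_1(\Delta P_\rho)=1$. But $\sigma_1(P_\rho)$ is part of the syndrome, which is a contradiction.

\emph{Step 2: $\mathbf h_i=\mathbf h_i'$ for all $i$.} Fix one coordinate of these vectors. If $|S|=M$, it vanishes for $i\notin S$ by Definition~\ref{dfn:adm}. If $|S|<M$, it can be non-zero for at most one $i\notin S$, namely a subblock that has a margin position assigned to this coordinate. In either case the coordinate of $\Delta\mathbf h_i$ is non-zero for at most $M$ indices $i$. The Vandermonde equations (\ref{eq:first}) force it to vanish.

For $i\notin S$ the entry $B$ lists the margin bits, so the patterns agree on these subblocks. In Steps 3 and 4 a subblock in $S$ is fixed. Its two interior bursts have the same fold $f$, since $\bar f$ is part of $\mathbf h_i$. Put $y=\phi(\hat f)\ne0$.

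\emph{Step 3: the tags and the parts $f^-$ agree.} Suppose that a register $\rho\le4$ is steady for both bursts. Define
\[
\tau=\theta_\rho(p)f^++\theta_\rho(p-1)f^-\in\F_q^u ,
\]
omitting the last term if $p=1$, and extend the hat notation linearly to $\F_q^u$. By (\ref{eq:local}),
\[
\Delta P_\rho=y^2\Delta z_\rho+\kappa\phi(\Delta\hat\tau),\qquad y\Delta z_\rho=\Gamma(\Delta P_\rho).
\]
Thus $\Delta P_\rho$ satisfies (\ref{eq:loop}) with $\mathbf x=\hat f$ and $\boldsymbol\tau=\Delta\hat\tau$, and Lemma~\ref{lem:loop}(c) applies.

At least one of the registers $1,2,3$ is steady for both bursts. For it, $\sigma_1(\Delta P_\rho)$ and $\sigma_{u+1}(\Delta P_\rho)$ vanish by Step 2. Hence $\Delta\tau$ vanishes at the first and at the last one of $f$. This gives
\begin{equation}\label{eq:tags}
\begin{aligned}
\theta(p)&=\theta(p'),\\
\theta(p-1)&=\theta(p'-1)\quad\text{if }f^-\ne0\text{ and }f'^-\ne0 .
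\end{aligned}
\end{equation}
If $p=1$, then $p'=1$ and $f^-=f'^-=0$. Otherwise $p$ and $p'$ have the same parity, and the moves into them have the same type.

Suppose that this type is slow. It fixes the value $a$ in both $\lambda(p)$ and $\lambda(p')$, and the preceding labels have $a+1$. Then $A=\iota(f)a+\iota(f^-)$, and $\Delta A=0$ gives $f^-=f'^-$.

Suppose that the type is fast. Register 4 is then steady for both bursts, and for it $\Delta\tau=f^-+f'^-$. Assume that this vector is non-zero. Read along the ones of $f$, it starts with 0 and contains exactly one run of ones, so it changes value once or twice. For $j\le u$, Lemma~\ref{lem:loop}(c) shows that
\[
\psi(\Delta P_4)_j=\sigma_j(\Delta P_4)+\sigma_{j+1}(\Delta P_4)
\]
equals 1 at a one of $f$ that immediately precedes a change, and 0 elsewhere. (The last one of $f$ gives 0, because the next one of $\hat f$ is its mirror image.) So $\sum_{j\le u}\psi(\Delta P_4)_j\eta_j$ is a sum of one or two of the distinct non-zero vectors $\eta_j$. It is non-zero, contrary to Step 2. Hence $f^-=f'^-$ in every case.

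\emph{Step 4: the margins, $a$, $b$ and $z_1,\dots,z_4$ agree.} If $p\in\{1,N\}$, then $p'=p$ by (\ref{eq:tags}). The interior bursts are then equal, and $\Delta B=0$ shows that the margins are equal.

Otherwise neither $p$ nor $p'$ is 1 or $N$, and by Definition~\ref{dfn:adm} the margins are error free in both patterns. Write $\lambda(p)=(a,b,z_1,\dots,z_R)$ and
\[
\delta=\lambda(p)+\lambda(p-1)=(\delta_a,\delta_b,\delta_1,\dots,\delta_R).
\]
Then
\[
A=\iota(f)a+\iota(f^-)\delta_a,\qquad B=\iota(f)b+\iota(f^-)\delta_b .
\]
Each type of move leaves one of $a,b$ unchanged. That coordinate is $A/\iota(f)$ or $B/\iota(f)$, so it is the same for both bursts. Together with the type it determines all of $\delta$. Hence $\delta=\delta'$, and then $a=a'$ and $b=b'$.

For $\rho\le4$, write $y^\pm=\phi(\widehat{f^\pm})$. The sums over the subblock are
\[
\begin{aligned}
P_\rho&=y^2z_\rho+(y^-)^2\delta_\rho+\kappa\theta_\rho(p)y^++\kappa\theta_\rho(p-1)y^-,\\
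Y_\rho&=yz_\rho+y^-\delta_\rho+\Gamma(P_\rho).
\end{aligned}
\]
By Step 3 and $\delta=\delta'$, it follows that $\Delta P_\rho=y^2\Delta z_\rho$ and $y\Delta z_\rho=\Gamma(\Delta P_\rho)$. Thus $\Delta P_\rho=y\Gamma(\Delta P_\rho)$. Lemma~\ref{lem:loop}(a) gives $\Delta P_\rho=0$, and so $\Delta z_\rho=0$.

\emph{Step 5: the other registers agree.} Fix $\rho\ge5$, with the index $i^*$ and the weights of its own test pair. For $i\in S$ let $y_i=\phi(\tilde f)\ne0$, where $f$ is the fold in subblock $i$. Let $\xi_i$ be the sum of the values of register $\rho$ in the labels $\lambda(p)$ and $\lambda(p')$ of that subblock. In each subblock the two bursts are equal, or else share $f$, $f^-$ and $\delta$. Expanding (\ref{eq:joint}) as in Step 4 therefore gives
\begin{equation}\label{eq:last}
\Delta P_\rho=\sum_{i\in S}w_iy_i^2\xi_i,\qquad
\sum_{i\in S}\alpha_i^jy_i\xi_i=\alpha_{i^*}^j\Gamma(\Delta P_\rho)
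\end{equation}
for $0\le j<M$. Let $G$ be the polynomial of degree less than $|S|$ with $G(\alpha_i)=w_iy_i$ for $i\in S$. Combining the equations with the coefficients of $G$ yields $\Delta P_\rho=G(\alpha_{i^*})\Gamma(\Delta P_\rho)$. By Lagrange interpolation, $G(\alpha_{i^*})$ is an $\F_q$-linear combination of the $y_i$, so it equals $\phi(\mathbf x)$ for some $\mathbf x$. Lemma~\ref{lem:loop}(a) gives $\Delta P_\rho=0$. The Vandermonde equations in (\ref{eq:last}) then give $\xi_i=0$ for all $i\in S$.

In every subblock of $S$ with $p\notin\{1,N\}$, it has now been shown that $\lambda(p)=\lambda(p')$ and $\delta=\delta'$. Thus $\lambda(p-1)=\lambda(p'-1)$, and $p=p'$ by Lemma~\ref{lem:walk}. Since $f$, $f^-$ and the margins also agree, the two patterns are equal. $\hfill\blacksquare$

\end{document}
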